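# ON OVER-RELAXED BLOCK TWO-STAGE METHODS AND THE RESONANCE OF INNER SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary block two-stage methods with $q$ inner SOR sweeps are studied for Hermitian positive definite systems. The outer splitting $A=M-N$ is the Block-Jacobi splitting with a diagonal compensation that makes $N$ positive semidefinite. Let $\kappa=\rho(A^{-1}M)$ and $K=\rho(A^{-1}D)$, where $D$ is the diagonal of $M$. If the blocks of $M$ are H-matrices or are consistently ordered, a suitable relaxation parameter halves the energy norm of the error in $O(\kappa+\sqrt{\kappa K}/q)$ outer iterations. For every $q\ge2$ this is optimal in the worst case, up to an absolute constant. In particular, two sweeps can need more outer iterations than one by an unbounded factor, even after the parameter is retuned. The loss also occurs for the five-point Laplacian on an odd grid, divided into a fixed number of wide strips and separating lines. With the best common parameter, the count has order $h^{-1}$ for each odd $q$ and $h^{-3/2}$ for each even $q$. With strips alone, it has order $h^{-1}$ for SOR and $h^{-3/2}$ for SSOR, for each fixed $q$.

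**Key words.** two-stage methods, block methods, SOR, SSOR, Hermitian positive definite matrix, monotonicity, numerical range, preconditioners.

**AMS subject classifications.** 65F10, 65F08, 15A60.

## 1. Introduction

Consider a linear system $Ax=b$ whose matrix $A\in\mathbb C^{n\times n}$ is Hermitian positive definite and partitioned into $r\times r$ blocks. Let

$$A=M-N,\qquad M=\operatorname{diag}(M_1,\dots,M_r)=\operatorname{diag}(A_{11},\dots,A_{rr})+\Delta, \tag{1.1}$$

where $\Delta$ is a nonnegative diagonal matrix such that $N$ is positive semidefinite. One such choice, the *row-sum compensation*, takes as $k$th entry of $\Delta$ the sum of the moduli of the entries of row $k$ of $A$ outside the diagonal block. Write $M=D-L-L^H$, with $D$ diagonal and $L$ strictly lower triangular, and put

$$F=\operatorname{diag}(F_1,\dots,F_r)=\frac1\omega D-L,\qquad 0<\omega<2 .$$

ALGORITHM 1. (BLOCK TWO-STAGE SOR). Given $x^{(0)}$, $\omega$ and an integer $q\ge1$.

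> For $l=0,1,2,\dots$
>
> &emsp;For $j=1$ to $r$, in parallel
>
> &emsp;&emsp;$y_j^{(0)}=x_j^{(l)}$
>
> &emsp;&emsp;$F_jy_j^{(k)}=(F_j-M_j)y_j^{(k-1)}+(Nx^{(l)}+b)_j,\quad k=1,\dots,q$
>
> &emsp;&emsp;$x_j^{(l+1)}=y_j^{(q)}$.

Castel, Migallón and Penadés [4] proved that this algorithm converges for all $q$ and $\omega$. They also proved that more inner iterations give a smaller spectral radius when both matrices of the inner splitting are Hermitian positive definite. That theorem does not cover SOR. In their experiments the running time decreases with $q$ for $\omega=1$ and increases with $q$ for $\omega=1.9$ [4, Fig. 5.1]. This suggests the following question.

*If $\omega$ is chosen optimally for each $q$, can additional sweeps increase the number of outer iterations? How large can that number be?*

Two-stage methods go back at least to Nichols [10]. Monotonicity in $q$ was studied by Lanzkron, Rose and Szyld [8] under nonnegativity assumptions, and by Migallón and Penadés [9] in the Hermitian case. It is known to fail for some fixed inner splittings; see [9, Example 1]. The theory of Young [15] and Kahan [7] treats the relaxation parameter when $N=O$, where grouping the sweeps has no effect. For $q=\omega=1$, Algorithm 1 with the row-sum compensation is the $\ell_1$ Gauss–Seidel smoother of Baker, Falgout, Kolev and Yang [3]. Xie and Adams [14] recover the sequential SOR rate in parallel by a different method, which uses updated interface values within a sweep. We know of no earlier result giving the order of the optimally relaxed rate of Algorithm 1 for $q\ge2$.

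In §3 we bound the number of outer iterations for all $q$ and $\omega$, when the blocks of $M$ are H-matrices or are consistently ordered. In §4 we show that, for each $q\ge2$, there are matrices attaining this bound up to an absolute constant for all $\omega$ at once. The cause is a resonance. For $\omega$ near 2, a component of the inner error can return almost to its starting value after exactly $q$ sweeps, so that the outer iteration barely corrects it. In §5 we study this effect for Laplace's problem on strips, with and without separating lines, and compare SOR with SSOR. The tools are collected in §2.

## 2. Notation and preliminaries

We write $B\succ O$ ($B\succeq O$) if $B$ is Hermitian positive definite (semidefinite), and then $\|x\|_B=(x^HBx)^{1/2}$. The Euclidean norm is $\|\cdot\|$. A Stieltjes matrix is a real symmetric positive definite matrix with nonpositive off-diagonal entries. Throughout,

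$$\gamma=\frac{2-\omega}{\omega},\qquad \kappa=\rho(A^{-1}M)=\frac1{1-\rho(M^{-1}N)},\qquad K=\rho(A^{-1}D).$$

Thus $\kappa$ measures the outer iteration with exact block solves, and $K$ measures point relaxation. Note that

$$2F=\gamma D+D-2L,\qquad F+F^H=\gamma D+M. \tag{2.1}$$

The speed of a convergent iteration matrix $T$ is measured by

$$\operatorname{it}(T)=\min\{l\ge1:\ \|T^l\|_A\le 1/2\}.$$

Our upper bound uses the condition

$$2|x^HLx|\le x^HDx\quad\text{for all }x\in\mathbb C^n. \tag{2.2}$$

It can be checked block by block, and it holds in the two classical settings of SOR theory. If $M$ is an H-matrix, then $D-|L|-|L|^T\succ O$, which gives (2.2) for any ordering of the unknowns. If $M$ is consistently ordered, there are integers $\ell_k$ with $\ell_k-\ell_{k'}=1$ whenever $L_{kk'}\ne0$. For $|s|=1$ and $\Lambda=\operatorname{diag}(s^{\ell_k})$ we then have $D-sL-\bar sL^H=\Lambda M\Lambda^H\succ O$, which again gives (2.2).

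**LEMMA 2.1.** *If (2.2) holds, there are matrices $X,Y$ with $D=X^HX+Y^HY$ and $L=X^HY$.*

*Proof.* By Ando [1], a matrix of numerical radius at most one has the form $2(I-C^HC)^{1/2}C$ with $\|C\|\le1$. Apply this to $2D^{-1/2}LD^{-1/2}$, and take $X=(I-C^HC)^{1/2}D^{1/2}$ and $Y=CD^{1/2}$. ∎

**THEOREM 2.2.** *Let the numerical range of $Z$, for some inner product, lie in a closed disc $\Omega$. If $f$ is analytic near $\Omega$, then $\|f(Z)\|\le2\max_\Omega|f|$ in the associated norm.*

*Proof.* See Okubo and Ando [11]. ∎

The next lemma follows the numerical range approach to iterative methods; cf. Eiermann [5].

**LEMMA 2.3.** *Let $T=I-P^{-1}A$, where $R=P+P^H-A\succ O$, and let*

$$\sigma=\max_{x\ne0}\frac{\operatorname{Re}x^HPx}{\|x\|_A^2},\qquad \tau=\max_{x\ne0}\frac{|x^HPx|^2}{\|x\|_A^2\,\|x\|_R^2}.$$

*Then $\tau\ge1$, $\|T^l\|_A\le2(1-1/\tau)^{l/2}$ for $l\ge1$, and*

$$\frac\sigma2\le\operatorname{it}(T)\le4\tau,\qquad \frac\sigma n\le\frac1{1-\rho(T)}\le2\tau .$$

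*Proof.* Let $Z=A^{-1}P=(I-T)^{-1}$. Its numerical range in the $A$-inner product lies in

$$\Omega=\{z:\ |z|^2\le\tau(2\operatorname{Re}z-1)\}=\{z:\ |z-\tau|^2\le\tau^2-\tau\}.$$

Hence $\tau\ge1$. On $\Omega$ we have $z\ne0$ and $|1-1/z|^2\le1-1/\tau$. Theorem 2.2 with $f(z)=(1-1/z)^l$ gives the bound on $\|T^l\|_A$. It follows that $\operatorname{it}(T)\le\lceil\tau\log16\rceil\le4\tau$ and $\rho(T)\le1-1/(2\tau)$.

Since $A-T^HAT=(P^{-1}A)^HR(P^{-1}A)$, we have $\|T\|_A\le1$. Therefore

$$\sigma\le\|Z\|_A\le\sum_{l\ge0}\|T^l\|_A\le2\operatorname{it}(T).$$

Finally, compute $\operatorname{Re}\operatorname{tr}Z$ in an $A$-orthonormal basis containing a maximizer for $\sigma$. All terms are positive, so $\sigma\le\operatorname{Re}\operatorname{tr}Z\le n/(1-\rho(T))$. ∎

## 3. Convergence

Let $H=I-F^{-1}M$. By the Ostrowski–Reich theorem [13], $\rho(H)<1$. As in [4], the iteration matrix of Algorithm 1 is

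$$T_{\omega,q}=H^q+(I-H^q)M^{-1}N=I-P^{-1}A,\qquad P=M(I-H^q)^{-1}.$$

For $\zeta=s^2$ with $s=e^{i\phi}$, $0\le\phi<\pi$, define the nonsingular matrix

$$Q_\zeta=F(\zeta I-H)=(\zeta-1)F+M=s\left[(\cos\phi+i\gamma\sin\phi)D-sL-\bar sL^H\right]. \tag{3.1}$$

Given $x$, we use the notation

$$u_k=H^k(I-H^q)^{-1}x,\qquad d_k=u_k-u_{k+1},\qquad \Sigma=\sum_{k=0}^{q-1}\|d_k\|_D^2,\qquad \hat d_\zeta=Q_\zeta^{-1}Mx .$$

Thus $x=u_0-u_q=\sum_{k<q}d_k$, $\;Px=Mu_0$, $\;Fd_k=Mu_k$ and $\hat d_1=x$.

**LEMMA 3.1.** *With $\zeta$ running over the $q$th roots of unity,*

$$\|u_k\|_M^2-\|u_{k+1}\|_M^2=\gamma\|d_k\|_D^2, \tag{3.2}$$

$$2\operatorname{Re}x^HPx=\|x\|_M^2+\gamma\Sigma,\qquad \Sigma=\frac1q\sum_\zeta\|\hat d_\zeta\|_D^2, \tag{3.3}$$

$$Px=\frac1qFx+\frac1q\sum_{\zeta\ne1}\frac{\zeta}{\zeta-1}M(x-\hat d_\zeta). \tag{3.4}$$

*Proof.* The left side of (3.2) equals $2\operatorname{Re}d_k^HMu_k-\|d_k\|_M^2=d_k^H(F+F^H-M)d_k$, so (3.2) follows from (2.1). In the same way, $\|u_0\|_M^2-\|u_q\|_M^2=2\operatorname{Re}x^HPx-\|x\|_M^2$. Summing (3.2) gives the first identity in (3.3).

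Since $d_k=H^kd_0$,

$$(\zeta I-H)\sum_{k<q}\zeta^{-k-1}d_k=(I-H^q)d_0=(I-H)x=F^{-1}Mx.$$

Hence $\hat d_\zeta=\sum_{k<q}\zeta^{-k-1}d_k$, and Parseval's identity completes (3.3). Fourier inversion gives $Px=Fd_0=\frac1q\sum_\zeta\zeta F\hat d_\zeta$. Together with $(\zeta-1)F\hat d_\zeta=M(x-\hat d_\zeta)$, this is (3.4). ∎

In particular, $x^HRx=\|x\|_N^2+\gamma\Sigma>0$ for $x\neq 0$, so Lemma 2.3 applies. By (3.3), $\sigma\ge\kappa/2$, and therefore

$$\operatorname{it}(T_{\omega,q})\ge\kappa/4\quad\text{for all }\omega\text{ and }q. \tag{3.5}$$

Garabedian [6] observed that SOR behaves like a damped wave equation. The next proof is a discrete form of the equipartition argument for that equation.

**THEOREM 3.2.** *Consider the splitting (1.1), with $A\succ O$ and $N\succeq O$, and assume (2.2). Let*

$$\Phi=\kappa+\frac{\gamma K}{q}+\frac{\kappa}{\gamma q}.$$

*Then, for all $q\ge1$, $0<\omega<2$ and $l\ge1$,*

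$$\|T_{\omega,q}^l\|_A\le2\left(1-\frac1{55\,\Phi}\right)^{l/2},\qquad \operatorname{it}(T_{\omega,q})\le220\,\Phi .$$

*Proof.* By Lemma 2.3 it suffices to prove $\tau\le55\Phi$. Take $X,Y$ from Lemma 2.1 and let $E=X-Y$. Then $\|Ey\|=\|y\|_M$ and $\|Xy\|,\|Yy\|\le\|y\|_D$ for all $y$, and

$$2F=\gamma D+X^HE-E^HY.$$

Consequently, for all $y,z$,

$$2|y^HFz|\le\gamma\|y\|_D\|z\|_D+\|y\|_D\|z\|_M+\|y\|_M\|z\|_D. \tag{3.6}$$

Fix $x\ne0$ and put

$$\bar u=\frac1q\sum_{k<q}u_k,\qquad v_k=u_k-\bar u,\qquad V=\max_{0\le k\le q}\|v_k\|_M,\qquad \delta=(q\Sigma)^{1/2}.$$

Then $M\bar u=Fx/q$ and $\sum_{k<q}\|d_k\|_D\le\delta$. For $0\le k,k'\le q$ it follows that

$$\|u_k-u_{k'}\|_D\le\delta,\qquad \|v_k\|_D\le\delta,\qquad \|u_k-u_{k'}\|_M\le2V .$$

We first bound the mean of $\|v_k\|_M^2$. Since $\sum_{k<q}v_k=0$,

$$2\sum_{k<q}\|v_k\|_M^2=2\sum_{k<q}v_k^HMu_k=\sum_{k<q}v_k^H(\gamma D+X^HE-E^HY)d_k .$$

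The terms with $\gamma D$ contribute at most $\gamma\delta^2$ in modulus, and those with $E^HY$ at most $V\delta$. For the remaining ones, summation by parts gives

$$\sum_{k<q}v_k^HX^HEd_k=v_0^HX^HEv_0-v_q^HX^HEv_q-\sum_{k<q}d_k^HX^HEv_{k+1},$$

whose modulus is at most $3V\delta$. Hence some index $k'$ satisfies

$$q\|v_{k'}\|_M^2\le\tfrac12\gamma\delta^2+2V\delta .$$

Next we compare any index $0\le k\le q$ with $k'$. By (3.2) and (3.6),

$$q\left(\|v_k\|_M^2-\|v_{k'}\|_M^2\right)=q\left(\|u_k\|_M^2-\|u_{k'}\|_M^2\right)-2\operatorname{Re}(u_k-u_{k'})^HFx\le2\gamma\delta^2+4V\delta .$$

Thus $qV^2\le\frac52\gamma\delta^2+6V\delta$. Using $6V\delta\le qV^2/2+18\delta^2/q$, we obtain

$$V^2\le\gamma\Sigma\left(5+\frac{36}{\gamma q}\right).$$

Finally, $x^HPx=\frac1qx^HFx+x^HMv_0$. By (3.6) and $\|x\|_D\le\delta$,

$$|x^HPx|\le\frac\delta q\left(\frac\gamma2\|x\|_D+\|x\|_M\right)+V\|x\|_M\le\sqrt{\gamma\Sigma}\,\|x\|_A\left(\frac12\sqrt{\frac{\gamma K}q}+7\sqrt{\frac\kappa{\gamma q}}+\sqrt{5\kappa}\right).$$

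Since $\gamma\Sigma\le\|x\|_R^2$ and $\frac14+49+5<55$, the Cauchy–Schwarz inequality gives $\tau\le55\Phi$. ∎

**COROLLARY 3.3.** *Under the hypotheses of Theorem 3.2, the parameter $\omega=2/(1+\sqrt{\kappa/K})$ gives*

$$\operatorname{it}(T_{\omega,q})\le220\left(\kappa+\frac{2\sqrt{\kappa K}}q\right). \tag{3.7}$$

*Proof.* Here $\gamma=\sqrt{\kappa/K}$, which minimizes $\Phi$. ∎

## 4. Failure of monotonicity

If $K\le q^2\kappa/4$, the right side of (3.7) is at most $440\kappa$, and by (3.5) its order is optimal for every matrix. The next theorem shows that in the remaining range it is optimal in the worst case, as soon as $q\ge2$.

**THEOREM 4.1.** *Let $q\ge2$, $\kappa\ge1$ and $K\ge q^2\kappa/4$ be given. There is a Stieltjes matrix of order 8, partitioned into two blocks, whose row-sum compensated splitting has these values of $\kappa$ and $K$ and satisfies*

$$\frac1{1-\rho(T_{\omega,q})}\ge\frac\Phi{48},\qquad \operatorname{it}(T_{\omega,q})\ge\frac\Phi{12}\qquad\text{for all }0<\omega<2 .$$

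*Proof.* Put $\phi=\pi/q$, $c=\cos\phi$ and $\nu=(1-c)(1-1/\kappa)$. Let

$$C(t)=\begin{bmatrix}1&-t\\-t&1\end{bmatrix},\qquad M_1=\operatorname{diag}\big(C(c),\,C(1-1/K)\big),\qquad W=\frac\nu2\operatorname{diag}(1,1,0,0),$$

$$A=\begin{bmatrix}M_1-W&-W\\-W&M_1-W\end{bmatrix}.$$

The row-sum compensation gives $M=\operatorname{diag}(M_1,M_1)$ and $D=I$. The matrices $A$ and $M$ commute. The eigenvalues of $A$ are $1\pm c-\nu$, $1\pm c$, $1/K$ and $2-1/K$. Those of $M$ on the same eigenvectors are obtained by omitting $\nu$. Since $1-c\ge4/q^2$,

$$1-c-\nu=\frac{1-c}{\kappa}\ge\frac1K .$$

Hence $A$ is a Stieltjes matrix with $\rho(A^{-1}D)=K$ and $\rho(A^{-1}M)=\kappa$.

Let $s=e^{i\phi}$, so that $\zeta=s^2\ne1$ is a $q$th root of unity. Consider the unit vectors

$$x=\tfrac12(1,1,0,0,1,1,0,0)^T,\qquad y=\tfrac12(1,s,0,0,1,s,0,0)^T .$$

We have $Mx=(1-c)x$, $\;\|x\|_A^2=(1-c)/\kappa$ and $|y^Hx|^2=(1+c)/2$. Moreover $(sL+\bar sL^H)y=cy$, so (3.1) gives $y^HQ_\zeta=is\gamma\sin\phi\;y^H$. Therefore

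$$\|\hat d_\zeta\|^2\ge|y^H\hat d_\zeta|^2=\frac{|y^HMx|^2}{\gamma^2\sin^2\phi}=\frac{1-c}{2\gamma^2}.$$

By (3.3), $2\sigma\ge\kappa+\kappa/(2\gamma q)$.

Now take for $x$ an eigenvector of $A$ with eigenvalue $1/K$, and keep only the term $\zeta=1$ in (3.3). This gives $2\sigma\ge\gamma K/q$. The two bounds imply $6\sigma\ge\Phi$, and Lemma 2.3 completes the proof. ∎

This construction needs a root of unity other than 1, so it is not available for $q=1$. For comparison we record what a single sweep achieves. When $N=O$, the bound on $\tau$ below yields Kahan's estimate $\rho(H)\le\sqrt{\omega-1}$; see [7], [13].

**PROPOSITION 4.2.** *Let $A$ in (1.1) be a Stieltjes matrix, with $N\succeq O$. Let $\mu=1-1/K$, $\gamma=\sqrt{1-\mu^2}$ and $q=1$. Then*

$$\tau\le\frac{\kappa+1}4+\frac1{2\gamma}\le\frac{\kappa+1}4+\frac{\sqrt K}2 .$$

*Proof.* Here $P=F$. Let $\|x\|_D=1$, $a=\|x\|_A^2$ and $\nu=\|x\|_N^2$. Write $x^H(N+2L)x=1-a-it$ with $t$ real. The entries of $N$ and $L$ are nonnegative, so this number has modulus at most $|x|^T(D-A)|x|\le\mu$. Thus $a^2+t^2\le2a-\gamma^2$, and in particular $\gamma^2\le2a$.

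By (2.1), $2x^HFx=\gamma+\nu+a+it$ and $\|x\|_R^2=\gamma+\nu$. Hence

$$4|x^HFx|^2\le(\gamma+\nu)(\nu+2a)+\gamma\nu+2a\le(\gamma+\nu)\left(\nu+2a+\frac{2a}\gamma\right).$$

It remains to use $\nu\le(\kappa-1)a$ and $\gamma^2\ge1/K$. ∎

**COROLLARY 4.3.** *For every $q\ge2$ and $\kappa\ge q^2/4$ there is a Stieltjes matrix of order 8, with two blocks and the row-sum compensation, such that*

$$\inf_{0<\omega<2}\rho(T_{\omega,1})\le1-\frac1{2\kappa},\qquad \inf_{0<\omega<2}\rho(T_{\omega,q})\ge1-\frac{24\,q}{\kappa^{3/2}} .$$

*Proof.* Take $K=\kappa^2$ in Theorem 4.1, so that $\Phi\ge2\kappa^{3/2}/q$. For one sweep, Proposition 4.2 gives $\tau\le\kappa$, and Lemma 2.3 applies. ∎

Letting $\kappa\to\infty$ shows that $q$ optimally relaxed sweeps can be slower than one by an arbitrarily large factor, even if the extra sweeps cost nothing.

## 5. Laplace's problem

Let $A$ be the five-point matrix, with diagonal entries 4, on a $J\times J$ grid in the natural ordering. Put $h=1/(J+1)$. We use the row-sum compensation and $r\ge2$ blocks of consecutive grid lines.

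Fix $\beta>0$. A block is a *strip* if it has at least $\beta/h$ lines, and a *separator* if it has exactly one. We assume that every block is of one of these types and that the first and last blocks are strips. The experiments in [4] use strips only.

In this section $r,q,\beta$ are fixed and $h$ is sufficiently small. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $r,q,\beta$, but not on $h$ or $\omega$.

Extend grid vectors by zero to the boundary, and call an edge *cut* if it joins two blocks. Then $4I\preceq D\preceq6I$, $\|A\|\le8$, $\|N\|\le4$, and

$$\|x\|_A^2=\sum_{\text{edges}}|x_\alpha-x_{\alpha'}|^2,\qquad \|x\|_N^2=\sum_{\text{cut edges}}|x_\alpha+x_{\alpha'}|^2 .$$

Summing differences from the boundary shows that the restriction of $x$ to any line has squared norm at most $\|x\|_A^2/h$. Hence

$$\|x\|^2\le h^{-2}\|x\|_A^2,\qquad \|x\|_N^2\lesssim h^{-1}\|x\|_A^2. \tag{5.1}$$

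Let $g_{\ell k}=\sin(\pi\ell h)\sin(\pi kh)$, where $\ell$ numbers the lines. Then $\|g\|_A^2\asymp1$, $\|g\|^2\asymp h^{-2}$ and $\|g\|_N^2\asymp h^{-1}$. Therefore

$$K\asymp h^{-2},\qquad\kappa\asymp h^{-1},\qquad \Phi\asymp\gamma h^{-2}+\gamma^{-1}h^{-1}. \tag{5.2}$$

We first show that boundary data cannot excite a resonance in a strip. The proof uses a discrete identity of Rellich type; cf. [12].

**LEMMA 5.1.** *Let $\gamma=\sin\pi h$, let $\zeta\ne1$ be a $q$th root of unity, and let $Q$ be the block of $Q_\zeta$ belonging to a strip. If $f$ is supported on the first and last lines of the strip, then*

$$|f^HQ^{-1}f|\lesssim\|f\|^2,\qquad\|Q^{-H}f\|^2\lesssim h^{-1}\|f\|^2 .$$

*Proof.* Let the strip have $w\ge\beta/h$ lines, and put $z=\cos\phi+i\gamma\sin\phi$ as in (3.1). The unitary similarity $\operatorname{diag}(s^{\ell+k})$ transforms $\bar sQ$ into the corresponding block of $zD-L-L^H$. After the sine transform along each line, $Qy=f$ splits into systems

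$$(\xi+\epsilon_\ell z)y_\ell-y_{\ell-1}-y_{\ell+1}=f_\ell,\qquad1\le\ell\le w,\qquad y_0=y_{w+1}=0,$$

where $\xi=4z-2\cos(k\pi h)$. Here $\epsilon_1,\epsilon_w\in\{0,1\}$, and $\epsilon_\ell=f_\ell=0$ for $1<\ell<w$. Both transformations preserve the norm on each line. For the first assertion it therefore suffices to prove, for one such system, that $B=(|y_1|^2+|y_w|^2)^{1/2}\lesssim\|f\|$.

Multiply by $\bar y_\ell$, sum, and take imaginary parts. This gives

$$h\sum_\ell|y_\ell|^2\lesssim B\|f\|. \tag{5.3}$$

Now redefine $y_0=f_1-\epsilon_1zy_1$ and $y_{w+1}=f_w-\epsilon_wzy_w$, so that $y_{\ell-1}+y_{\ell+1}=\xi y_\ell$ for $1\le\ell\le w$. Since $|\xi|\le6$, (5.3) still holds with $y_0$ and $y_{w+1}$ included. Put

$$e_\ell=|y_\ell|^2+|y_{\ell+1}|^2-(\operatorname{Re}\xi)\operatorname{Re}(\bar y_\ell y_{\ell+1}),\qquad0\le\ell\le w .$$

The recurrence gives

$$e_\ell-e_{\ell-1}=4\gamma\sin\phi\;\operatorname{Re}\big[i\,y_\ell(\bar y_{\ell+1}-\bar y_{\ell-1})\big].$$

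By (5.3), both $\sum_\ell|e_\ell-e_{\ell-1}|$ and the mean of the $|e_\ell|$ are $\lesssim B\|f\|$. Hence $|e_0|+|e_w|\lesssim B\|f\|$.

On the other hand,

$$e_0=\left[1+\epsilon_1\left(|z|^2+\cos\phi\operatorname{Re}\xi\right)\right]|y_1|^2+O\big(B\|f\|+\|f\|^2\big).$$

The bracket equals 1 if $\epsilon_1=0$. If $\epsilon_1=1$, it is at least $1+5\cos^2\phi-2|\cos\phi|\ge4/5$. The same holds for $e_w$ and $y_w$. Thus $B^2\lesssim B\|f\|+\|f\|^2$, and $B\lesssim\|f\|$.

For the second assertion, let $v=Q^{-H}f$ on the whole strip. By (3.1), $\gamma\sin\phi\,\|v\|_D^2\le|v^HQv|=|f^HQ^{-1}f|$. ∎

**THEOREM 5.2.** *Consider Laplace's problem partitioned as above, and let $\omega_Y=2/(1+\sin\pi h)$ be Young's parameter.*

*(a) If there are no separators, or if $q$ is odd, then*

$$\min_\omega\operatorname{it}(T_{\omega,q})\asymp\operatorname{it}(T_{\omega_Y,q})\asymp h^{-1}.$$

*(b) If there is a separator, $q$ is even and $J$ is odd, then*

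$$\operatorname{it}(T_{\omega,q})\asymp\gamma h^{-2}+\gamma^{-1}h^{-1}\qquad\text{for all }0<\omega<2 .$$

*In particular, $\min_\omega\operatorname{it}(T_{\omega,q})\asymp h^{-3/2}$, while $\operatorname{it}(T_{\omega_Y,q})\asymp\operatorname{it}(T_{1,q})\asymp h^{-2}$.*

*Proof.* (a) The lower bound is (3.5). For the upper bound take $\omega=\omega_Y$, so that $\gamma=\sin\pi h$. Fix $x$ and put

$$a=\|x\|_A^2,\qquad\nu=\|x\|_N^2,\qquad\Gamma=h^{-1/2}\|x\|_A\|x\|_R .$$

By Lemma 2.3 it suffices to show that $|x_j^HP_jx_j|\lesssim\Gamma$ for each block $j$.

By (3.3), $\|x\|_R^2\gtrsim\nu+h\|\hat d_\zeta\|^2$ for every $q$th root of unity $\zeta$, including $\hat d_1=x$. Together with (5.1) and $a\le8\|x\|^2$, this shows that

$$\sqrt a\,\|\hat d_\zeta\|,\quad \sqrt a\,\|x\|,\quad h\|x\|^2,\quad a,\quad\sqrt{a\nu/h},\quad\nu\qquad\text{are all }\lesssim\Gamma . \tag{5.4}$$

We estimate the terms of (3.4). First, $x_j^HM_jx_j\le a+\nu\lesssim\Gamma$. By (2.1), the real part of $x_j^HF_jx_j$ is $\lesssim h\|x\|^2+a+\nu$. Its imaginary part has modulus $\lesssim\sqrt a\|x\|$, because $|\operatorname{Im}(\bar x_\alpha x_{\alpha'})|\le|x_\alpha||x_\alpha-x_{\alpha'}|$ on each edge. So $|x_j^HF_jx_j|\lesssim\Gamma$.

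It remains to bound $(M_jx_j)^Hd$, where $d=Q^{-1}M_jx_j$ and $Q$ is the $j$th block of $Q_\zeta$, $\zeta\ne1$. Write

$$M_jx_j=(Ax)_j+f,\qquad f=(Nx)_j,\qquad\|(Ax)_j\|^2\le8a,\qquad\|f\|^2\le4\nu .$$

By (5.4), $|(Ax)_j^Hd|\lesssim\Gamma$, so only $f^Hd$ is left.

If the block is a strip, $f$ is supported on its first and last lines, and Lemma 5.1 gives

$$|f^Hd|\le\|Q^{-H}f\|\,\|(Ax)_j\|+|f^HQ^{-1}f|\lesssim\sqrt{a\nu/h}+\nu\lesssim\Gamma .$$

If the block is a separator, then $q$ is odd and so $\zeta\ne-1$. With $Z$ the lower shift matrix of order $J$,

$$Q=2(\zeta+1)I+3\gamma(\zeta-1)I+\zeta(I-Z)+(I-Z^T). \tag{5.5}$$

The vector $f$ equals $2x_j$ plus the restrictions of $x$ to the two neighbouring lines. Hence $\|f-4x_j\|\lesssim\sqrt a$, and so $\|x_j\|^2\lesssim a+\nu$. The vectors $\gamma x_j$, $(I-Z)x_j$ and $(I-Z^T)x_j$ also have norm $\lesssim\sqrt a$. It follows from (5.5) that

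$$f=Q^Hv+e,\qquad v=\frac{2}{\bar\zeta+1}\,x_j,\qquad\|e\|\lesssim\sqrt a .$$

Therefore $|f^Hd|\le|v^HM_jx_j|+\|e\|\|d\|\lesssim a+\nu+\sqrt a\|d\|\lesssim\Gamma$. This proves (a).

(b) The upper bound follows from Theorem 3.2 and (5.2). For the lower bound take $x=g$ and $\zeta=-1$, which is a $q$th root of unity. On a separator $j$, (5.5) becomes $Q=-6\gamma I+Z-Z^T$.

Since $J$ is odd, the vector $y=(1,0,1,\dots,0,1)^T$ satisfies $(Z-Z^T)y=0$, and thus $y^TQ=-6\gamma y^T$. Moreover $M_jg_j=(6-2\cos\pi h)g_j$, $\;y^Tg_j\gtrsim h^{-1}$ and $\|y\|^2=h^{-1}/2$. Hence

$$\|\hat d_{-1}\|^2\ge\frac{|y^TM_jg_j|^2}{36\gamma^2\|y\|^2}\gtrsim\gamma^{-2}h^{-1}.$$

The terms $\zeta=\pm1$ in (3.3) now give $\sigma\gtrsim\gamma h^{-2}+\gamma^{-1}h^{-1}$, and Lemma 2.3 completes the proof. ∎

**REMARK 5.3.** Unlike Theorem 4.1, the lower bounds in Theorem 5.2 concern only the energy norm, not the spectral radius. Part (b) also depends on using one parameter in all blocks. Suppose instead that $\omega=\omega_Y$ on the strips and $\omega=1$ on the separators. On a separator the inner iteration matrix $(6I-Z)^{-1}Z^T$ has norm at most $1/5$, so $|x_j^HP_jx_j|\lesssim\|x_j\|^2\lesssim a+\nu$. Since Lemma 3.1 holds block by block, the proof of (a) then gives $O(h^{-1})$ iterations for every fixed $q$.

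We finish by replacing each SOR sweep with an SSOR step. The argument is the classical quadratic form analysis of SSOR [2], [15], with an additional term from the cut edges.

**THEOREM 5.4.** *Consider Laplace's problem partitioned as above, with or without separators. Let $S_{\omega,q}=I-P_S^{-1}A$ be the iteration matrix obtained with $q$ inner SSOR steps. Then*

$$\operatorname{it}(S_{\omega,q})\asymp\frac1{1-\rho(S_{\omega,q})}\asymp\gamma h^{-2}+\gamma^{-1}h^{-1}\qquad\text{for all }0<\omega<2,$$

*and the condition number of the preconditioned matrix satisfies*

$$\inf_{0<\omega<2}\frac{\lambda_{\max}(P_S^{-1}A)}{\lambda_{\min}(P_S^{-1}A)}\asymp h^{-3/2}.$$

*Proof.* The SSOR splitting matrix is $F_S=F(\gamma D)^{-1}F^T$. By (2.1),

$$F_S-M=(F-\gamma D)(\gamma D)^{-1}(F-\gamma D)^T\succeq O .$$

For $0<t\le1$ we have $\max\{1,1/(qt)\}\le(1-(1-t)^q)^{-1}\le1+1/(qt)$. Applied to the eigenvalues of $F_S^{-1}M$, this gives

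$$M\preceq P_S,\qquad F_S/q\preceq P_S\preceq M+F_S/q. \tag{5.6}$$

Thus $S_{\omega,q}$ is $A$-selfadjoint with spectrum in $[0,1)$, and

$$\operatorname{it}(S_{\omega,q})\asymp(1-\rho(S_{\omega,q}))^{-1}=\rho(A^{-1}P_S).$$

Reading off the stencil, we find

$$F^Tx=\left(\tfrac\gamma2D+C\right)x+e,\qquad\|e\|^2\le2\|x\|_A^2 .$$

Here each entry of $e$ is a sum of at most two forward differences. The diagonal matrix $C$ has entries $\frac12$, $\frac32$ or $2$ on the lines that meet cut edges, and vanishes elsewhere. Since $x^HF_Sx\asymp\gamma^{-1}\|F^Tx\|^2$, the bound for a single line and (5.1) give

$$x^HF_Sx\lesssim(\gamma h^{-2}+\gamma^{-1}h^{-1})\|x\|_A^2 .$$

For $x=g$ the reverse inequality holds, because $\|(\frac\gamma2D+C)g\|^2\gtrsim\gamma^2h^{-2}+h^{-1}$ and $\|e\|\lesssim1$. With (5.6) and (5.2), this proves the first assertion. Since $\lambda_{\max}(P_S^{-1}A)\le1$, the choice $\gamma=h^{1/2}$ gives a condition number $\lesssim h^{-3/2}$.

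For the lower bound, fix a nonzero smooth function $\psi$ with compact support in $(0,\beta)\times(0,1)$. Let

$$x_{\ell k}=\psi(\ell h,kh)\,e^{i\theta(\ell-k)},\qquad\theta^2=\min\{1,\gamma+h\}.$$

For small $h$ we have $Nx=0$ and $\|x\|_A^2\gtrsim\theta^2\|x\|^2$. Also $F^Tx$ differs from $(2\gamma+2-2\cos\theta)x$ by a vector of norm $\lesssim h\|x\|$. By (5.6),

$$\frac1{\lambda_{\max}(P_S^{-1}A)}\lesssim1+\frac{(\gamma+h)^2}{\gamma\theta^2}\lesssim1+\gamma+\frac h\gamma .$$

Since $\gamma h^{-2}+\gamma^{-1}h^{-1}\gtrsim h^{-3/2}(1+\gamma+h/\gamma)$, the condition number is $\gtrsim h^{-3/2}$ for every $\omega$. ∎

On strips alone, optimally relaxed SOR is therefore faster than optimally relaxed SSOR by a factor of order $h^{-1/2}$. Moreover, the SSOR iteration is fastest for $2-\omega\asymp h^{1/2}$, in contrast with the sequential choice $2-\omega\asymp h$. Both facts agree qualitatively with the experiments in [4]. There SOR overtakes SSOR as $\omega$ increases, and in [4, Table 5.7] the parallel SSOR preconditioner does better with $\omega=1.7$ than with $\omega=1.9$, while the sequential one does better with $\omega=1.9$.
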